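# A Short Proof of the Convergence of Broyden's Double-rank Algorithms for Quadratic Functions

Claude

*Autonomous unpublished manuscript*

Broyden's class of minimization algorithms is considered for a positive definite quadratic function with exact line searches. It is assumed that no denominator in the update vanishes, which is automatic when the initial matrix is positive definite and the parameters are non-negative. One lemma about a single iteration is shown to give the conjugacy of the steps, convergence in at most $n$ steps, the exact number of steps, and the independence of the iterates from the parameters. No property of the conjugate gradient method is assumed. Broyden's error bound and his rank-one description of the iteration matrices follow in a few lines.

## 1. Introduction

The one-parameter class of algorithms introduced by Broyden (1967) contains both the DFP method (Davidon, 1959; Fletcher & Powell, 1963) and the BFGS method. Its behaviour on a positive definite quadratic function of $n$ variables, with exact line searches, was determined by Broyden (1970). Theorem 1 of that paper asserts convergence in at most $n$ steps. Section 4 sharpens this, for a positive definite initial matrix and non-negative parameters: the number of steps is the dimension of a certain Krylov space, and the iterates do not depend upon the parameters. We take these statements together as the main theorem.

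The usual proofs have two stages. The first is a simultaneous induction upon two families of identities, which say that orthogonality and the secant equation persist for all earlier steps (Fletcher & Powell, 1963; Broyden, 1970; Fletcher, 1987). The second identifies the iterates. For this Broyden follows the exact degrees of certain matrix polynomials and appeals to the uniqueness of a Choleski factor. Nazareth (1979) compares the BFGS directions with those of the conjugate gradient method (Hestenes & Stiefel, 1952), and Bourhis *et al.* (2026) carry out that comparison for the class, allowing negative parameters. The most economical treatment known to us is that of Forsgren & Odland (2015). They isolate the range of the update and the secant equation as the essential facts, but they use the Krylov space theory of conjugate gradients and retain the secant equations for all earlier steps. Dixon (1972) proved independence of the parameters for general functions, a result which does not by itself give termination.

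In this paper we replace both stages by one short argument. We attach a Krylov space to the *current* matrix and error, and compare it with the corresponding space one iteration later. The inclusion that we use is a weak form of Broyden's (1970) Theorem 2, and is proved afresh. Our observation is that this inclusion and a one-line identity already imply conjugacy, and that conjugacy then makes the calculation of degrees unnecessary. The idea of proving termination by shrinking subspaces is not ours. O'Leary (1995) used it for Broyden's unsymmetric method, and Vavasis (2008) used shrinking invariant subspaces for a different secant method.

## 2. Basic Theory

Let

$$F(\mathbf x)=\tfrac12\mathbf x^T\mathbf A\mathbf x-\mathbf b^T\mathbf x+c, \tag{2.1}$$

where $\mathbf A$ is symmetric and positive definite of order $n$, and let $\mathbf x^*=\mathbf A^{-1}\mathbf b$. At a point $\mathbf x_i$ the error is $\mathbf e_i=\mathbf x_i-\mathbf x^*$ and the gradient is $\mathbf f_i=\mathbf A\mathbf e_i$. Given a direction $\mathbf p_i$, we choose the real number $t_i$ to minimize $F(\mathbf x_i+t\mathbf p_i)$ and put

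$$\mathbf s_i=t_i\mathbf p_i,\qquad \mathbf x_{i+1}=\mathbf x_i+\mathbf s_i,\qquad \mathbf y_i=\mathbf f_{i+1}-\mathbf f_i=\mathbf A\mathbf s_i. \tag{2.2}$$

The derivative with respect to $t$ vanishes at $t_i$, so that

$$\mathbf s_i^T\mathbf f_{i+1}=0. \tag{2.3}$$

## 3. The Generalized Method

The algorithm starts from a point $\mathbf x_1$ and a symmetric matrix $\mathbf H_1$, and stops as soon as $\mathbf f_i=\mathbf 0$. Otherwise it takes the step (2.2) with $\mathbf p_i=-\mathbf H_i\mathbf f_i$ and forms

$$\mathbf H_{i+1}=\mathbf H_i-\frac{\mathbf H_i\mathbf y_i\mathbf y_i^T\mathbf H_i}{h_i}+\frac{\mathbf s_i\mathbf s_i^T}{a_i}+\beta_ia_ih_i\mathbf v_i\mathbf v_i^T, \tag{3.1a}$$

where $\beta_i$ is a real parameter and

$$a_i=\mathbf s_i^T\mathbf y_i,\qquad h_i=\mathbf y_i^T\mathbf H_i\mathbf y_i,\qquad \mathbf v_i=\mathbf s_i/a_i-\mathbf H_i\mathbf y_i/h_i. \tag{3.1b}$$

Expanding the last term of (3.1a) gives equations (3.2) of Broyden (1970), with the same $\beta_i$. Each $\mathbf H_i$ is symmetric, and since $\mathbf v_i^T\mathbf y_i=0$ we have the secant equation

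$$\mathbf H_{i+1}\mathbf y_i=\mathbf s_i. \tag{3.2}$$

We say that the algorithm *breaks down* if $a_ih_i=0$ at an iteration for which $\mathbf f_i\neq\mathbf 0$, so that (3.1) is undefined. The following standard lemma (Fletcher & Powell, 1963; Broyden, 1967) is needed only to show that this cannot happen under Broyden's hypotheses.

LEMMA 1. *If $\mathbf H_1$ is positive definite and every $\beta_i\geqslant0$, the algorithm does not break down.*

*Proof.* Let $\mathbf H_i$ be positive definite and $\mathbf f_i\ne\mathbf 0$. Then $\mathbf p_i^T\mathbf f_i<0$, so $\mathbf s_i\neq\mathbf 0$, and hence $a_i>0$ and $h_i>0$. For $\mathbf u\ne\mathbf 0$,

$$\mathbf u^T\mathbf H_{i+1}\mathbf u\geqslant\left[\mathbf u^T\mathbf H_i\mathbf u-(\mathbf u^T\mathbf H_i\mathbf y_i)^2/h_i\right]+(\mathbf u^T\mathbf s_i)^2/a_i.$$

By Cauchy's inequality the bracket is positive unless $\mathbf u=\lambda\mathbf y_i$. In that case it is zero and the last term is $\lambda^2a_i>0$. Thus $\mathbf H_{i+1}$ is positive definite, and the lemma follows by induction.

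Breakdown must be excluded if arbitrary parameters are allowed. For example, take $\mathbf A=\mathbf I$, $\mathbf b=\mathbf 0$, $\mathbf x_1=(1,-1)^T$, $\mathbf H_1=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ and $\beta_1=-1$. Then $\mathbf x_2=(0,-1)^T$ and $\mathbf H_2=\operatorname{diag}(1,0)$, so that $\mathbf p_2=\mathbf 0$ although $\mathbf x_2\ne\mathbf x^*$.

We now make Broyden's change of variables. Let $\mathbf B$ be the positive definite square root of $\mathbf A$, and put

$$\mathbf z_i=\mathbf B\mathbf e_i,\qquad \mathbf K_i=\mathbf B\mathbf H_i\mathbf B,\qquad \mathbf d_i=\mathbf B\mathbf s_i=\mathbf z_{i+1}-\mathbf z_i. \tag{3.3}$$

Then $\mathbf K_i$ is symmetric, $\mathbf f_i=\mathbf B\mathbf z_i$, $\mathbf y_i=\mathbf B\mathbf d_i$ and $\mathbf B\mathbf H_i\mathbf y_i=\mathbf K_i\mathbf d_i$. In the absence of breakdown, the definition of the step and equations (2.3), (3.2) and (3.1) give respectively

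$$\mathbf d_i=-t_i\mathbf K_i\mathbf z_i\neq\mathbf 0, \tag{3.4a}$$

$$\mathbf d_i^T\mathbf z_{i+1}=0, \tag{3.4b}$$

$$\mathbf d_i^T\mathbf K_{i+1}=\mathbf d_i^T, \tag{3.4c}$$

$$\mathbf K_{i+1}\mathbf u-\mathbf K_i\mathbf u\in\operatorname{span}\{\mathbf d_i,\mathbf K_i\mathbf d_i\}\quad\text{for every }\mathbf u. \tag{3.4d}$$

The coefficients in the update will not be needed again.

## 4. Analysis of the Steps

Let $m\leqslant n$ be the dimension of the space spanned by $\mathbf z_1,\mathbf K_1\mathbf z_1,\mathbf K_1^2\mathbf z_1,\ldots$. Define

$$L_i(r)=\operatorname{span}\{\mathbf K_i\mathbf z_i,\mathbf K_i^2\mathbf z_i,\ldots,\mathbf K_i^r\mathbf z_i\},\qquad L_i(0)=\{\mathbf 0\}, \tag{4.1}$$

and let $\mathbf P_r$ be the orthogonal projector on to $L_1(r)$.

LEMMA 2. *If the $i$th iteration is completed without breakdown then, for every $r\geqslant 1$, the space $L_{i+1}(r)$ is contained in $L_i(r+1)$ and is orthogonal to $\mathbf d_i$.*

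*Proof.* By (3.4a, d), $\mathbf K_{i+1}\mathbf u$ always differs from $\mathbf K_i\mathbf u$ by a member of $L_i(2)$. So $\mathbf K_{i+1}$ sends $\mathbf z_{i+1}=\mathbf z_i-t_i\mathbf K_i\mathbf z_i$ into $L_i(2)$, and sends $L_i(k)$ into $L_i(k+1)$ for each $k\geqslant1$. Hence $\mathbf K_{i+1}^k\mathbf z_{i+1}\in L_i(k+1)$, which gives the inclusion. The orthogonality follows from (3.4b, c), since

$$\mathbf d_i^T\mathbf K_{i+1}^k\mathbf z_{i+1}=\mathbf d_i^T\mathbf z_{i+1}=0. \tag{4.2}$$

We can now prove the main theorem.

THEOREM 1. *Suppose that the algorithm does not break down, as is the case if $\mathbf H_1$ is positive definite and every $\beta_i\geqslant0$. Then it reaches $\mathbf x^*$ in exactly $m\leqslant n$ steps. For $1\leqslant i\leqslant m$ the vectors $\mathbf d_1,\ldots,\mathbf d_i$ form an orthogonal basis of $L_1(i)$, and*

$$\mathbf z_{i+1}=(\mathbf I-\mathbf P_i)\mathbf z_1. \tag{4.3}$$

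*In particular the steps $\mathbf s_i$ are conjugate with respect to $\mathbf A$, and the iterates do not depend upon the parameters.*

*Proof.* If an $i$th step is taken, (3.4a) and Lemma 2 give

$$\mathbf d_i\in L_i(1)\subseteq L_{i-1}(2)\subseteq\cdots\subseteq L_1(i). \tag{4.4}$$

For each $j<i$ this chain passes through $L_{j+1}(i-j)$, which is orthogonal to $\mathbf d_j$. Thus $\mathbf d_1,\ldots,\mathbf d_i$ are non-zero orthogonal vectors in $L_1(i)$. Since that space is spanned by $i$ vectors they form a basis of it, and $i\leqslant m$.

The algorithm therefore stops after $N\leqslant m$ steps, with $\mathbf z_{N+1}=\mathbf 0$, and so

$$\mathbf z_{i+1}=-(\mathbf d_{i+1}+\cdots+\mathbf d_N),\qquad 0\leqslant i\leqslant N. \tag{4.5}$$

Comparing this with the case $i=0$ gives (4.3). That case also shows that $\mathbf z_1\in L_1(N)$, so some $\mathbf K_1^k\mathbf z_1$ with $k\leqslant N$ lies in the span of the $k$ preceding terms of the sequence $\mathbf z_1,\mathbf K_1\mathbf z_1,\ldots$. This span is then invariant under $\mathbf K_1$ and contains the whole sequence. Hence $m\leqslant N$.

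The final assertions hold because $\mathbf s_i^T\mathbf A\mathbf s_j=\mathbf d_i^T\mathbf d_j$ and because $\mathbf P_i$ is determined by $\mathbf K_1$ and $\mathbf z_1$. This completes the proof.

Equation (4.5) is the orthogonal expansion of Broyden's Theorems 4 and 5, his vectors $\mathbf q_i$ being the normalized $\mathbf d_i$ up to sign.

If only $n$-step convergence is wanted, even Lemma 2 may be omitted, by an argument in the manner of Vavasis (2008). Let $V_i$ be the smallest $\mathbf K_i$-invariant subspace containing $\mathbf z_i$. By (3.4a, d) the space $V_i$ contains $\mathbf z_{i+1}$ and is $\mathbf K_{i+1}$-invariant, and by (3.4b, c) the same is true of the hyperplane $\mathbf d_i^\perp$. Hence $V_{i+1}\subseteq V_i\cap\mathbf d_i^\perp$, and since $\mathbf 0\ne\mathbf d_i\in V_i$ the dimension falls at every step.

## 5. Analysis of the Vector Errors

Equation (4.3) says that $\mathbf z_{i+1}$ is the shortest vector in $\mathbf z_1+L_1(i)$. Since $F(\mathbf x)-F(\mathbf x^*)=\frac12\|\mathbf B(\mathbf x-\mathbf x^*)\|^2$, the point $\mathbf x_{i+1}$ minimizes $F$ over

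$$\mathbf x_1+\operatorname{span}\{\mathbf H_1\mathbf f_1,(\mathbf H_1\mathbf A)\mathbf H_1\mathbf f_1,\ldots,(\mathbf H_1\mathbf A)^{i-1}\mathbf H_1\mathbf f_1\}. \tag{5.1}$$

For positive definite $\mathbf H_1$ this is the familiar characterization of the conjugate gradient iterates with preconditioner $\mathbf H_1$. The arguments customary for that method now give Broyden's Theorems 7 and 8, the latter without his factor $(1+\sigma)/(1-\sigma)$. Vector norms are Euclidean and matrix norms are spectral.

THEOREM 2. *Suppose that the algorithm does not break down, and let $\sigma=\|\mathbf I-\mathbf K_1\|$. Then*

$$\mathbf f_i^T\mathbf H_1\mathbf f_j=0,\qquad 1\leqslant j<i\leqslant m+1, \tag{5.2}$$

*and*

$$\|\mathbf e_i\|\leqslant(\|\mathbf A\|\,\|\mathbf A^{-1}\|)^{1/2}\sigma^{i-1}\|\mathbf e_1\|,\qquad 2\leqslant i\leqslant m+1. \tag{5.3}$$

*Proof.* Since $\mathbf z_j\in\mathbf z_1+L_1(j-1)$, we have $\mathbf K_1\mathbf z_j\in L_1(j)$, and this space is orthogonal to $\mathbf z_i$ for $j<i$ by (4.3). Hence $\mathbf f_i^T\mathbf H_1\mathbf f_j=\mathbf z_i^T\mathbf K_1\mathbf z_j=0$.

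The vector $(\mathbf I-\mathbf K_1)^{i-1}\mathbf z_1$ belongs to $\mathbf z_1+L_1(i-1)$, so that $\|\mathbf z_i\|\leqslant\sigma^{i-1}\|\mathbf z_1\|$. Inequality (5.3) follows from $\mathbf e_i=\mathbf B^{-1}\mathbf z_i$ and $\mathbf z_1=\mathbf B\mathbf e_1$.

## 6. Further Analysis of the Sequence $\{\mathbf K_i\}$

We have not so far needed the fact that $\mathbf H_i$ satisfies the secant equations of all earlier steps. This too follows from Lemma 2, and it leads to an explicit form of Broyden's Theorem 9.

THEOREM 3. *Suppose that the algorithm does not break down. Then, for $1\leqslant i\leqslant m$, there is a scalar $\mu_i$ such that*

$$\mathbf K_i=\mathbf P_{i-1}+(\mathbf I-\mathbf P_{i-1})\mathbf K_1(\mathbf I-\mathbf P_{i-1})+\mu_i\mathbf d_i\mathbf d_i^T, \tag{6.1}$$

*and the parameters affect the right-hand side only through $\mu_i$. For $i=m+1$ the formula holds without its last term. In particular $\mathbf H_{n+1}=\mathbf A^{-1}$ if $m=n$.*

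*Proof.* The symmetric matrix $\mathbf K_{l+1}-\mathbf K_l$ has its range in

$$L_l(2)\subseteq L_{l-1}(3)\subseteq\cdots\subseteq L_1(l+1). \tag{6.2}$$

By Lemma 2 this range is orthogonal to $\mathbf d_j$ for each $j<l$, so the matrix annihilates these vectors. Thus $\mathbf K_i\mathbf d_j=\mathbf K_{j+1}\mathbf d_j=\mathbf d_j$ for $j<i$. Writing $\mathbf P$ for $\mathbf P_{i-1}$, we obtain $\mathbf K_i\mathbf P=\mathbf P=\mathbf P\mathbf K_i$, and hence

$$\mathbf K_i=\mathbf P+(\mathbf I-\mathbf P)\mathbf K_1(\mathbf I-\mathbf P)+(\mathbf I-\mathbf P)(\mathbf K_i-\mathbf K_1)(\mathbf I-\mathbf P).$$

The last term is symmetric, and by (6.2) its range lies in $(\mathbf I-\mathbf P)L_1(i)$. If $i\leqslant m$ this space is spanned by $\mathbf d_i$, so the term is a multiple of $\mathbf d_i\mathbf d_i^T$. If $i=m+1$ the term vanishes, because $L_1(m+1)=L_1(m)$. By Theorem 1 neither $\mathbf P$ nor $\mathbf d_i$ depends upon the parameters, and $\mathbf P_n=\mathbf I$ when $m=n$. The theorem follows.

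## 7. Conclusions

The convergence theorem is Broyden's, and what is offered here is its proof. Once the algorithm has been written in the form (3.4), that proof consists of Lemma 2 and the chain (4.4), followed by a count of dimensions.

It is simpler than the proofs known to us in three respects. First, there is no simultaneous induction over earlier steps, since Lemma 2 concerns one iteration and assumes nothing about its predecessors. Second, no leading coefficient has to be calculated or shown to be non-zero, since orthogonality forces the steps to fill the Krylov spaces. For this reason the signs of the parameters and the definiteness of $\mathbf H_i$ matter only in excluding breakdown. Third, the iterates are identified directly as projections, without a Choleski factorization or a comparison with the conjugate gradient method.
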